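\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\ttau}{\tilde\tau}

\title[Optimal stability thresholds]{Optimal stability thresholds for a tandem queue modeling dynamic instability}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Bauer's tandem queue for a microtubule is stable when $\beta+\gamma<\alpha$, where $\alpha$ is the mean time between Poisson arrivals and $\beta,\gamma$ are the mean hydrolysis and dissociation times. We show how far this condition can be improved if hydrolysis may proceed in any order, with preemption, while dissociation stays confined to a hydrolyzed tip. For $\beta<\alpha$ and independent service times with arbitrary laws, no discipline is stable unless $\beta+\E(\ttau-V)^+<\alpha$, and an explicit one is stable if $\beta+9\,\E(\ttau-V)^+\le\alpha$. Here $\ttau$ is a dissociation time and $V$ is an independent variable with the Khintchine-Pollaczek law of the hydrolysis queue. For exponential hydrolysis times we find the exact stability condition and a Khintchine-Pollaczek formula for the optimal discipline. In that case every $\alpha>\beta$ can be stabilized if and only if $\beta\ge2\gamma+\sqrt{2\E[\ttau^2]}$.
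\end{abstract}

\maketitle

\section{Introduction}

Let $\{\sigma_n\}$, $\{\tau_n\}$ and $\{\ttau_n\}$ be three independent i.i.d.\ sequences of nonnegative random variables with means $\alpha,\beta,\gamma\in(0,\infty)$, and let the $\sigma_n$ be exponential. If $\beta<\alpha$, then
\begin{equation}\label{E:defV}
V=\sup_{n\ge0}\sum_{k=1}^n(\tau_k-\sigma_k)
\end{equation}
is finite. The steps of this random walk have an exponential left tail, and the law of $V$ is given by the Khintchine-Pollaczek formula.

Bauer \cite{Bauer} derived the counterpart of this formula for integer steps with a geometric left tail, and applied it to a tandem queue. Customers arrive at intervals $\sigma_n$ and are put on a stack. Server 1 prepares them, which takes time $\tau_n$. Server 2 removes prepared customers from the top of the stack, which takes time $\ttau_n$. In \cite{Bauer} all these times are exponential, Server 1 works from the bottom up, and the formula applies when
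\begin{equation}\label{E:bauer}
\beta+\gamma<\alpha.
\end{equation}

In this paper we ask how far \eqref{E:bauer} can be relaxed by letting Server 1 work in a different order. Both servers may interrupt a service and resume it later. We show that there is a threshold $\alpha_*$ with the following property. If $\alpha>\alpha_*$, the system is stable when Server 1 works from the top down. If $\alpha<\alpha_*$, the stack grows linearly under every discipline, even one that knows the future.

For arbitrary laws of the service times $\tau$ and $\ttau$, the threshold is governed by $V$. Take $\beta<\alpha$ and $V$ independent of $\ttau$. Theorem \ref{T:general} says that
\begin{equation}\label{E:main}
\begin{aligned}
\beta+\E(\ttau-V)^+&<\alpha&&\text{is necessary, and}\\
\beta+9\,\E(\ttau-V)^+&\le\alpha&&\text{is sufficient}
\end{aligned}
\end{equation}
for the existence of a stable discipline. This determines the speed that Server 2 needs to within a factor of 9, with no assumption beyond finite means. The number 9 in \eqref{E:main} cannot be lowered below 4. If general renewal arrivals are allowed, no constant can take its place.

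It follows that some finite speed-up of Server 2 achieves the best conceivable value $\alpha_*=\beta$ if and only if
\begin{equation}\label{E:test}
\int_{(0,\infty)}\frac{z^2}{\E[\tau\min(\tau,z)]}\,P(\ttau\in dz)<\infty,
\end{equation}
see Corollary \ref{C:test}.

When $\tau$ is exponential and $\ttau$ is arbitrary, we obtain the exact stability condition (Theorem \ref{T:exp}) and a Khintchine-Pollaczek formula that holds throughout the enlarged region (Corollary \ref{C:KP}). In this case
\begin{equation}\label{E:full}
\alpha_*=\beta\quad\text{if and only if}\quad\beta\ge2\gamma+\sqrt{2\E[\ttau^2]}.
\end{equation}
When both service times are exponential, as in \cite{Bauer}, the threshold is
\begin{equation}\label{E:curve}
\alpha_*=
\begin{cases}
\beta,&\text{if }\beta\ge4\gamma;\\[4pt]
\dfrac{(1+x)^2}{1+x-x^2}\,\gamma,&\text{if }\beta=x(1+x)^2\gamma,\ 0<x<1.
\end{cases}
\end{equation}

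\subsection{Motivation}

We use the language of \cite{Bauer}. The stack is a {\em chain}, representing a microtubule, and the customers are {\em edges}. An edge is red when it attaches to the tip of the chain. Server 1 turns it blue ({\em hydrolysis}). Server 2 detaches blue edges from the tip ({\em dissociation}), so that a red tip protects everything below it.

If hydrolysis proceeds in order of arrival, the red edges form a cap, and the tip is blue only when there is no red edge at all. This gives the rule of \cite{Bauer} that Server 2 works only while Server 1 is idle. Under that rule the two servers never work simultaneously, and \eqref{E:bauer} cannot be improved.

We keep the constraint behind the rule, namely that only a blue tip can dissociate, and leave the order of hydrolysis free. Now Server 2 can remove a blue tip while Server 1 is busy further down. The question is how much of their work can be made to overlap. Our lower bounds apply to every hydrolysis mechanism with the total capacity of one server. They do not cover models in which all red edges hydrolyze in parallel.

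If Server 2 could reach any blue edge, we would have an ordinary tandem queue, with threshold $\max(\beta,\gamma)$. For the chain, the threshold depends on more than the means. For instance, if $\tau$ has finite variance and $\ttau$ does not, then \eqref{E:test} fails, and Server 2 lowers the capacity of the system however fast it runs. Stability regions that depend on the distributions are also known for multiclass networks \cite{DHV}.

\subsection{Further motivation}

The customers of an M/G/1 busy period form a Galton-Watson tree \cite{Kendall}, and service from the top down explores this tree depth first \cite{LL}. We shall see that the work of Server 2 flows towards the root, and that each vertex absorbs some of it. The problem is therefore related to parking on random trees \cite{LP,GP}.

The closest results are the following. Curien and H\'enard \cite{CH} located the parking transition on critical trees with finite variances in terms of two moments, and \eqref{E:full} is a criterion of the same kind. Contat \cite{Contat} allowed the car arrivals to depend on the degree. When both service times are exponential, our recursion can be encoded as such a parking process on a unary-binary tree, and $\beta=4\gamma$ corresponds to the transition on the critical tree. The use of a vanishing discriminant to find the unknown constant in Theorem \ref{T:exp} is the classical quadratic method. It was applied to runoff on trees by Jones \cite{Jones}; see also Chen \cite{Chen}. Increasing couplings like the one in Lemma \ref{L:threshold} are used in \cite{CH}.

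In these papers a vertex absorbs at most one unit. Here it can absorb up to its own service time, depending on when the work reaches it. For general $\tau$ there is no quadratic equation, and second moments may be infinite. We prove the sufficiency in \eqref{E:main} by using the renewal function of the ladder heights of the walk \eqref{E:defV} as a test function. We are not aware of earlier work on the optimal discipline for this queue, or of an analogue of \eqref{E:main} or \eqref{E:test} for parking.

\subsection{Structure of this paper}

Section \ref{S:pre} identifies the optimal discipline and reduces its stability to the mean of the solution of a distributional equation. Section \ref{S:thresholds} treats first arbitrary and then exponential hydrolysis times, and gives examples that limit further improvement. In section \ref{S:example} we return to the queue of \cite{Bauer} and prove \eqref{E:curve}.

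\section{Preliminaries}\label{S:pre}

Put $\lambda=1/\alpha$ and $a=\beta/\alpha$. The chain is initially empty, and edge $i$ arrives at time $t_i=\sigma_1+\cdots+\sigma_i$. For $t\ge t_i$, let $u_i(t)$ and $v_i(t)$ be the amounts of work that it still needs from Server 1 and Server 2. Conditions and sums at time $t$ refer only to edges that have arrived by then.

Edge $i$ is {\em blue} if $u_i(t)=0$. It is {\em exposed} if
\[
u_j(t)=0\text{ for all }j\ge i,\qquad v_j(t)=0\text{ for all }j>i,
\]
and it {\em leaves} at the first time when it is exposed and $v_i(t)=0$. A {\em schedule} is a family of nonnegative, nonincreasing, absolutely continuous functions $u_i,v_i$, starting from $\tau_i,\ttau_i$, such that for almost every $t$
\[
\sum_i|u_i'(t)|\le1,\qquad\sum_i|v_i'(t)|\le1,\qquad v_i'(t)=0\text{ unless $i$ is exposed}.
\]
A {\em discipline} is a measurable choice of schedule, which may depend on the entire input. In the {\em tip-first} discipline, Server 1 works at unit rate on the latest edge with $u_i>0$. Server 2 works at unit rate on the exposed edge with $v_i>0$, if there is one. There is never more than one.

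\begin{lemma}\label{L:compare}
Every edge leaves at least as early under tip-first as under any other schedule. Under tip-first, deleting edges from the input does not delay any remaining edge.
\end{lemma}

\begin{proof}
Mark the tip-first quantities with a star. The functions $\sum_{j\ge i}u_j^*$ and $\sum_{j\ge i}u_j$ have the same jumps. The first decreases at unit rate whenever it is positive, and the second is nonnegative and never decreases faster. Hence
\begin{equation}\label{E:ucompare}
\sum_{j\ge i}u^*_j(t)\le\sum_{j\ge i}u_j(t).
\end{equation}
Fix $T$. We show that $v_i^*\le v_i$ on $[t_i,T]$ by downward induction over the finitely many edges with $t_i\le T$. Let $A_i$ be the set of times in $[t_i,T]$ at which $i$ is exposed. By \eqref{E:ucompare} and the induction hypothesis, $A_i\subset A_i^*$. Writing $|\cdot|$ for Lebesgue measure, we get
\[
v_i^*(t)=\left(\ttau_i-|A_i^*\cap[0,t]|\right)^+\le\left(\ttau_i-|A_i\cap[0,t]|\right)^+\le v_i(t).
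\]
Together with \eqref{E:ucompare}, this proves the first claim. For the second, restrict the tip-first schedule to the remaining edges. This is a schedule for the smaller input in which no edge leaves later than before, and the first claim applies to it.
\end{proof}

The chain is empty again when edge 1 leaves. We call a discipline {\em stable} if this time has finite mean. For tip-first, this says that the system regenerates with finite mean cycle length. We call the system {\em overloaded} if, under every discipline, the number $\ell(t)$ of edges present satisfies $\liminf_{t\to\infty}\ell(t)/t>0$ a.s. By Lemma \ref{L:compare}, tip-first alone decides whether a stable discipline exists and whether the system is overloaded. We use this discipline from now on.

Let $H$ have density $P(\tau>z)/\beta$ on $(0,\infty)$, so that
\begin{equation}\label{E:H}
\E\int_0^\tau g(z)\,dz=\beta\,\E[g(H)]
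\end{equation}
for bounded or nonnegative $g$. Define the measures
\[
L(dz)=a\,P(H\in dz),\qquad\psi=\sum_{n=0}^\infty L^{n*},
\]
where $L^{0*}$ is the unit mass at $0$. For $a<1$, $L$ is the ladder height measure of the walk \eqref{E:defV}. We recall the classical formula, see \cite[XII.5]{Feller} and \cite[VIII.5]{Asmussen}.

\begin{theorem}\label{T:classical}
If $a<1$, the waiting times of the first-come first-served M/G/1 queue with arrival rate $\lambda$ and service time $\tau$ converge in law to $V$, and
\[
P(V\in A)=(1-a)\psi(A),\qquad
\E[e^{-\theta V}]=\frac{(1-a)\theta}{\theta-\lambda(1-\E[e^{-\theta\tau}])},\quad\theta>0.
\]
\end{theorem}

We also use two standard facts about a busy period of this queue. If $a<1$, its mean length is $\beta/(1-a)$ and its mean number of customers is $1/(1-a)$. If $a\ge1$, its mean length is infinite.

Suppose that $a<1$. Let $Y$ be the total work $\sum_jv_j$ left for Server 2 at the moment when edge 1 turns blue. This is the end of the first busy period of Server 1. Since $Y$ is at least $\ttau_1$ and at most the sum of the $\ttau_j$ over that busy period,
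\begin{equation}\label{E:crude}
\frac\gamma\alpha\le b\le\frac{\gamma}{\alpha-\beta},\qquad\text{where }b=\lambda\E[Y].
\end{equation}
Let $W(t)$ be the workload of an auxiliary M/G/1 queue that starts empty, has arrival rate $\lambda$, and has jobs distributed as $Y$. Its load is $b$. In the formulas below, $\tau$, $\ttau$, $H$, $V$, $Y$ and the process $W$ are taken to be independent.

\begin{lemma}\label{L:recursion}
If $a<1$, then
\begin{equation}\label{E:RDE}
Y\overset{law}=\ttau+W(\tau).
\end{equation}
Tip-first is stable if and only if $b<1$, and the system is overloaded if $b>1$.
\end{lemma}

\begin{proof}
Call the interval from $t_i$ until edge $i$ turns blue the {\em period} of $i$. During this period neither server works on an earlier edge, and at its end all later edges are blue. The period is thus a copy of the first busy period of Server 1, and it adds a copy $Y_i$ of $Y$ to the work left for Server 2. Call $j$ a {\em child} of $i$ if it arrives while Server 1 works on $i$.

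Consider a clock that runs only while Server 1 works on edge 1. It runs for time $\tau_1$ and stops during the periods of the children. By the strong Markov property of the marked Poisson input, the children arrive on this clock as a Poisson process of rate $\lambda$, and their periods are i.i.d.\ and independent of this process. Each child $j$ instantly deposits work $Y_j$ above edge 1. While the clock runs, everything above edge 1 is blue, so Server 2 removes the deposited work at unit rate. It cannot work on edge 1, which is red. This proves \eqref{E:RDE}.

Now consider the clock that runs only while Server 1 is idle. For the same reason, the total work left for Server 2 evolves on this clock as $W$. Edge 1 leaves at the end of the first busy period of $W$, which has infinite mean if $b\ge1$. If $b<1$, the number of jobs in this busy period has finite mean. It is a stopping time for the i.i.d.\ cycles of Server 1, each consisting of a busy period and the following idle period. These cycles have finite mean length, so Wald's identity gives stability.

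If $b>1$, then $W(t)/t\to b-1$, and the second clock runs at asymptotic rate $1-a$. Hence $\liminf t^{-1}\sum_iv_i(t)\ge(1-a)(b-1)$ a.s. For every $K>0$,
\begin{equation}\label{E:count}
\sum_iv_i(t)\le K\ell(t)+\sum_{t_i\le t}(\ttau_i-K)^+.
\end{equation}
Choosing $K$ with $\lambda\E(\ttau-K)^+<(1-a)(b-1)$ shows that the system is overloaded.
\end{proof}

\begin{lemma}\label{L:threshold}
For fixed laws of $\tau$ and $\ttau$, the load $b$ is a continuous, strictly increasing function of $\lambda\in(0,1/\beta)$, and tends to $0$ with $\lambda$. The number
\[
\alpha_*=\inf\{\alpha>\beta:b<1\}
\]
satisfies $\max(\beta,\gamma)\le\alpha_*\le\beta+\gamma$. Tip-first is stable if $\alpha>\alpha_*$, and the system is overloaded if $\alpha<\alpha_*$.
\end{lemma}

\begin{proof}
Fix $\lambda_0<1/\beta$, and consider the family tree of edge 1 at arrival rate $\lambda_0$. It is finite, and the children of $i$ are born at Poisson times in $[0,\tau_i]$. By the preceding proof, the $Y_i$ are computed from the leaves to the root: $Y_i-\ttau_i$ is the workload at time $\tau_i$ of a queue that receives a job $Y_j$ at the birth of each child $j$. This workload is nondecreasing in the jobs.

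Give the vertices other than the root independent uniform marks in $(0,\lambda_0)$. Deleting each vertex whose mark exceeds $\lambda$, together with its descendants, produces the tree for rate $\lambda$. In this coupling $Y$ is nondecreasing in $\lambda$ and is a.s.\ constant near any given $\lambda<\lambda_0$. It is bounded by the sum of the $\ttau_i$ over the whole tree, which is integrable. So $\E[Y]$ is positive, nondecreasing and continuous. With \eqref{E:crude}, this gives the claims about $b$ and the bounds on $\alpha_*$.

Lemma \ref{L:recursion} now covers $\alpha>\alpha_*$ and $\beta<\alpha<\alpha_*$. If $\alpha<\beta$, then $\liminf t^{-1}\sum_iu_i(t)\ge a-1>0$, and we use \eqref{E:count} with $u_i,\tau_i$ in place of $v_i,\ttau_i$. If $\alpha=\beta<\alpha_*$, we thin the arrivals to a mean spacing in $(\beta,\alpha_*)$ and apply the second part of Lemma \ref{L:compare}.
\end{proof}

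\begin{lemma}\label{L:balance}
Let $a<1$, let $\varphi:[0,\infty)\to[0,\infty)$ be bounded and measurable with $\varphi(0)=0$, and put $\Phi(z)=\int_0^z\varphi$. Then
\begin{equation}\label{E:balance}
\E[\Phi(W(\tau))]=a\,\E[\Phi(W(H)+Y)-\Phi(W(H))]-\beta\,\E[\varphi(W(H))].
\end{equation}
If $\varphi$ is also nondecreasing and subadditive, then
\begin{equation}\label{E:two}
\E[\varphi(W(\tau))]\le2\,\E[\varphi(W(H))].
\end{equation}
\end{lemma}

\begin{proof}
Between jumps, $\Phi(W(t))$ has derivative $-\varphi(W(t))$ almost everywhere. This holds also where $W=0$, because $\varphi(0)=0$. Compensating the jumps gives
\[
\E[\Phi(W(t))]=\int_0^t\E\big[\lambda\{\Phi(W(s)+Y)-\Phi(W(s))\}-\varphi(W(s))\big]\,ds.
\]
The integrand is bounded, since $\E[Y]<\infty$. Putting $t=\tau$ and using \eqref{E:H} gives \eqref{E:balance}.

Let $\xi(t)$ be the work that has entered the auxiliary queue by time $t$, minus $t$. By time reversal, $W(t)\overset{law}=\sup_{s\le t}\xi(s)$. Also
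\[
\sup_{s\le t+t'}\xi(s)\le\sup_{s\le t}\xi(s)+\sup_{s\le t'}\big(\xi(t+s)-\xi(t)\big).
\]
So $k(t)=\E[\varphi(W(t))]$ is nondecreasing and subadditive. Therefore
\[
2\beta\,\E[k(H)]=\E\int_0^\tau\big(k(s)+k(\tau-s)\big)\,ds\ge\E[\tau k(\tau)]\ge\beta\,\E[k(\tau)].
\]
The last step holds because two nondecreasing functions of $\tau$ have nonnegative covariance.
\end{proof}

\section{Stability thresholds}\label{S:thresholds}

For $\beta<\alpha$ define
\begin{equation}\label{E:defJ}
J=\frac{\E(\ttau-V)^+}{\alpha-\beta}=\lambda\int\E(\ttau-z)^+\,\psi(dz).
\end{equation}
The two expressions agree by Theorem \ref{T:classical}. The second shows that $J$ increases with $\lambda$, and that $J\ge\gamma/\alpha$.

\begin{theorem}[Arbitrary service times]\label{T:general}
Suppose that $\beta<\alpha$. Then
\begin{equation}\label{E:sandwich}
\left(1-b-\frac{2\gamma}\beta\right)\left(1-e^{-b}\right)\le J\le b.
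\end{equation}
If $J\ge1$, no discipline is stable, and if $J>1$, the system is overloaded. If $J\le1/9$, tip-first is stable.
\end{theorem}

\begin{proof}
Let the jobs $Y_k$ of the auxiliary queue arrive at times $s_k$. By time $t$, job $k$ has received at most $t-s_k$ units of service, so
\begin{equation}\label{E:single}
W(t)\ge\sum_{s_k\le t}\big(Y_k-(t-s_k)\big)^+.
\end{equation}
For $z\ge0$ put $g(z)=\E(Y-z)^+$. The function $y\mapsto(y-z)^+$ is nondecreasing and superadditive on $[0,\infty)$. Hence \eqref{E:RDE} and \eqref{E:single} give
\begin{align*}
g(z)&\ge\E(\ttau-z)^++\lambda\,\E\int_0^\tau g(z+u)\,du\\
&=\E(\ttau-z)^++\int g(z+u)\,L(du).
\end{align*}
Iterating, we find $\E[Y]=g(0)\ge\int\E(\ttau-z)^+\psi(dz)$, that is, $b\ge J$. The statements for $J\ge1$ and $J>1$ follow from Lemmas \ref{L:compare} and \ref{L:recursion}.

For the other inequality we may assume that $1-b-2\gamma/\beta>0$. Take
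\[
\varphi(z)=\psi[0,z),\qquad\Phi(z)=\int_0^z\varphi=\frac{\E(z-V)^+}{1-a}.
\]
Then $\varphi$ is bounded and nondecreasing, and $\varphi(0)=0$. It is also subadditive. Indeed, $\psi$ is the mean measure of a terminating renewal process, and restarting this process at its first point in $[y,\infty)$ shows that $\psi[y,y+z)\le\psi[0,z)$. Consequently
\[
\Phi(z+y)-\Phi(z)=\int_0^y\varphi(z+u)\,du\le\Phi(y)+y\varphi(z).
\]
We apply this once to \eqref{E:RDE} and once in \eqref{E:balance}. Since $a\E[Y]=\beta b$, we get
\begin{align*}
\E[\Phi(Y)]&\le\E[\Phi(W(\tau))]+\E[\Phi(\ttau)]+\gamma\,\E[\varphi(W(\tau))],\\
\E[\Phi(W(\tau))]&\le a\,\E[\Phi(Y)]-\beta(1-b)\,\E[\varphi(W(H))].
\end{align*}
All terms are finite. Add the two inequalities and use \eqref{E:two}. As $(1-a)\E[\Phi(Y)]=\E(Y-V)^+$ and $\E[\Phi(\ttau)]=\alpha J$, the result is
\begin{equation}\label{E:upper}
\E(Y-V)^++\left(1-b-\frac{2\gamma}\beta\right)\beta\,\E[\varphi(W(H))]\le\alpha J.
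\end{equation}

Next we bound $\E[\varphi(W(H))]=\int P(W(H)>z)\,\psi(dz)$ from below. The number of terms in \eqref{E:single} that exceed $z$ is Poisson with mean
\[
\Lambda=\lambda\int_0^tP(Y>z+u)\,du\le b.
\]
Put $\kappa=(1-e^{-b})/b$. By concavity, $P(W(t)>z)\ge1-e^{-\Lambda}\ge\kappa\Lambda$. Setting $t=H$ and integrating against $\psi$, we obtain
\[
\beta\,\E[\varphi(W(H))]\ge\kappa\int_0^\infty P(Y>y)\int_{[0,y]}a\,P(H>y-z)\,\psi(dz)\,dy.
\]
Since $(L*\psi)[0,y]=\psi[0,y]-1$, the inner integral equals
\[
a\psi[0,y]-\big(\psi[0,y]-1\big)=P(V>y).
\]
Thus $\beta\,\E[\varphi(W(H))]\ge\kappa\,\E[\min(Y,V)]$. We insert this in \eqref{E:upper}. Since $(Y-V)^++\min(Y,V)=Y$ and $(1-b-2\gamma/\beta)\kappa\le1$, we get
\[
\left(1-b-\frac{2\gamma}\beta\right)\kappa\,\E[Y]\le\alpha J.
\]
As $\E[Y]=\alpha b$, this completes the proof of \eqref{E:sandwich}.

Finally, suppose that $J\le1/9$. Then $\gamma\le\alpha/9$. If $\beta<8\alpha/9$, then $b<1$ by \eqref{E:crude}. Otherwise $\gamma/\beta\le1/8$. Let the arrival rate increase from $0$ to $\lambda$. Along the way $J$ stays at most $1/9$, and $b$ increases continuously from $0$. At $b=1/3$, the left side of \eqref{E:sandwich} would be at least
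\[
\frac5{12}\left(1-e^{-1/3}\right)>\frac5{12}\cdot\frac5{18}>\frac19.
\]
So $b$ never reaches $1/3$, and tip-first is stable.
\end{proof}

Running Server 2 at speed $k$ replaces $\ttau$ by $\ttau/k$. Multiplying the speed by 9 divides $J$ by at least 9, because $(y/9-V)^+\le(y-V)^+/9$. So if $k$ is the speed at which $J=1$, then no discipline is stable at speed $k$, and tip-first is stable at speed $9k$.

\begin{corollary}[Integral test]\label{C:test}
Let $I$ be the integral in \eqref{E:test}. If $I\le1/36$, then $\alpha_*=\beta$. If $I>2$, then $\alpha_*>\beta$. Some finite speed of Server 2 gives $\alpha_*=\beta$ if and only if $I<\infty$.
\end{corollary}

\begin{proof}
Let $\psi_1$ be the measure $\psi$ for $a=1$. As $\alpha\downarrow\beta$, $J$ increases to
\begin{equation}\label{E:J1}
J_1=\frac1\beta\,\E\int_0^{\ttau}\psi_1[0,z]\,dz.
\end{equation}
By Theorem \ref{T:general}, $\alpha_*=\beta$ if $J_1\le1/9$, and $\alpha_*>\beta$ if $J_1>1$.

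We use Erickson's bound \cite{Erickson},
\[
z\le\psi_1[0,z]\;\E[\min(H,z)]\le2z.
\]
It follows from Wald's identity for a sum of independent terms $\min(H_i,z)$, stopped when $H_1+\cdots+H_n$ first exceeds $z$. Put $m(z)=\E[\tau\min(\tau,z)]$. By \eqref{E:H}, $m(z)/2\le\beta\,\E[\min(H,z)]\le m(z)$, so
\[
\frac z{m(z)}\le\frac{\psi_1[0,z]}\beta\le\frac{4z}{m(z)}.
\]
Both $m(z)$ and $z/m(z)$ are nondecreasing. Hence $\int_0^yz\,dz/m(z)$ lies between $y^2/(2m(y))$ and $y^2/m(y)$, and so $I/2\le J_1\le4I$. This proves the first two claims.

For $k\ge1$ we have $m(z)/k\le m(z/k)\le m(z)$. At speed $k$ the integral therefore lies between $I/k^2$ and $I/k$, which proves the last claim.
\end{proof}

If $\E[\tau^2]<\infty$, the test reduces to $\E[\ttau^2]<\infty$. If $P(\tau>z)$ is of order $z^{-p}$ with $1<p<2$, it reduces to $\E[\ttau^p]<\infty$.

When $\tau$ is exponential, $H$ has the same law as $\tau$, and \eqref{E:balance} becomes a closed equation. Write
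\[
B(\theta)=\E[e^{-\theta\ttau}],\qquad\gamma_2=\E[\ttau^2]\le\infty,\qquad q=P(W(\tau)=0).
\]

\begin{theorem}[Exponential hydrolysis times]\label{T:exp}
Suppose that $\tau$ is exponential. For $\alpha>\beta$,
\begin{equation}\label{E:q}
\beta q=\max_{\theta>0}\frac1\theta\left(1-\frac{(1+a-\beta\theta)^2}{4aB(\theta)}\right),\qquad
1-b=\frac{\alpha-\gamma-\beta q}{\alpha-\beta},
\end{equation}
and the maximum is attained at a unique point $\theta_0$. For such $\alpha$, a stable discipline exists if and only if
\begin{equation}\label{E:exact}
4aB(\theta)\big(1-(\alpha-\gamma)\theta\big)<(1+a-\beta\theta)^2\quad\text{for all }\theta>0.
\end{equation}
Moreover, $\alpha_*=\beta$ if and only if $\beta\ge2\gamma+\sqrt{2\gamma_2}$.
\end{theorem}

\begin{proof}
With $\varphi(z)=1_{\{z>0\}}$, \eqref{E:balance} reads $\E[Y]-\gamma=a\E[Y]-\beta(1-q)$. This is the formula for $1-b$.

Let $G(\theta)=\E[e^{-\theta W(\tau)}]$, so that $\E[e^{-\theta Y}]=B(\theta)G(\theta)$. With $\varphi(z)=\theta e^{-\theta z}1_{\{z>0\}}$, \eqref{E:balance} reads
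\[
1-G=aG(1-BG)-\beta\theta(G-q).
\]
Put
\begin{equation}\label{E:defR}
R(\theta)=1+a-\beta\theta-2a\,\E[e^{-\theta Y}].
\end{equation}
Completing the square gives
\begin{equation}\label{E:square}
R(\theta)^2=(1+a-\beta\theta)^2-4aB(\theta)(1-\beta q\theta).
\end{equation}
So the function maximized in \eqref{E:q} equals $\beta q-R(\theta)^2/(4a\theta B(\theta))$. The function $R$ is continuous and concave, $R(0)=1-a>0$, and $R(\theta)\to-\infty$. It therefore has exactly one positive zero $\theta_0$. This proves \eqref{E:q}. Since the maximum is attained, \eqref{E:exact} is equivalent to $\beta q<\alpha-\gamma$, that is, to $b<1$.

Suppose that $\alpha_*=\beta$. Letting $\alpha\downarrow\beta$ in \eqref{E:exact} and rearranging, we get
\[
\big(B(\theta)-1+\gamma\theta\big)\big(1-(\beta-\gamma)\theta\big)\le(\beta/2-\gamma)^2\theta^2.
\]
Dividing by $\theta^2$ and letting $\theta\downarrow0$ gives $2\gamma_2\le(\beta-2\gamma)^2$. Also $\beta=\alpha_*\ge\gamma$, so $\beta-2\gamma\ge-\gamma>-\sqrt{2\gamma_2}$. Hence $\beta-2\gamma\ge\sqrt{2\gamma_2}$.

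Conversely, suppose that $\beta-2\gamma\ge\sqrt{2\gamma_2}$, and let $\alpha>\beta$. If $\theta>1/(\alpha-\gamma)$, the left side of \eqref{E:exact} is negative. Otherwise put $z=\beta\theta$, and note that $z<2$ because $\gamma<\beta/2$. We use
\[
B(\theta)\le1-\gamma\theta+\frac{\gamma_2}2\theta^2,\qquad
\gamma(\alpha-\gamma)+\frac{\gamma_2}2\le\gamma(\alpha-\beta)+\frac{\beta^2}4.
\]
These show that the left side of \eqref{E:exact} is at most
\[
4a\left[1-\alpha\theta+\left(\gamma(\alpha-\beta)+\frac{\beta^2}4\right)\theta^2\right]\le4a-4z+(2-a)z^2.
\]
The right side of \eqref{E:exact} exceeds the last expression by $(1-a)\big(1-a+z(2-z)\big)$, which is positive.
\end{proof}

Following \cite{Bauer}, call an arrival that finds Server 1 idle a {\em rescue}.

\begin{corollary}[Khintchine-Pollaczek formula]\label{C:KP}
Suppose that $\tau$ is exponential, that $\alpha>\beta$, and that \eqref{E:exact} holds. Under tip-first, the work left for Server 2 just before the $k$-th rescue converges in law, as $k\to\infty$, to a variable $Z$ with
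\begin{equation}\label{E:KP}
\E[e^{-\theta Z}]=\frac{2(1-b)\beta\theta}{1-a+\beta\theta-R(\theta)},\qquad\theta>0.
\end{equation}
Here
\[
R(\theta)=\operatorname{sgn}(\theta_0-\theta)\sqrt{(1+a-\beta\theta)^2-4aB(\theta)(1-\beta q\theta)},
\]
and $q$, $b$ and $\theta_0$ are given by \eqref{E:q}.
\end{corollary}

\begin{proof}
By the proof of Lemma \ref{L:recursion}, these amounts of work are the waiting times of the auxiliary queue. Apply Theorem \ref{T:classical} with $Y$ and $b$ in place of $\tau$ and $a$, and use \eqref{E:defR}. The expression for $R$ follows from \eqref{E:square}, since $R$ is positive before $\theta_0$ and negative after it.
\end{proof}

We close this section with four examples that limit further improvement.

{\em The bound $\alpha_*\le\beta+\gamma$ is the best one in terms of means.} Fix any law of $\tau$, and let $\beta<\alpha<\beta+\gamma$. Let $\ttau=\gamma/\varepsilon$ with probability $\varepsilon$, and $\ttau=0$ otherwise. Then $\E(\ttau-V)^+=\E(\gamma-\varepsilon V)^+\to\gamma$ as $\varepsilon\downarrow0$. For small $\varepsilon$ we have $J>1$, and the system is overloaded.

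{\em The constant $1$ in Theorem \ref{T:general} cannot be lowered.} For $\alpha=2\beta+\gamma$, tip-first is stable. Yet $J\ge\gamma/\alpha$, which tends to $1$ as $\beta\downarrow0$.

{\em The constant $1/9$ cannot be raised above $1/4$.} If $\tau$ is exponential, then $\psi_1[0,z]=1+z/\beta$, and \eqref{E:J1} gives $J\le\gamma/\beta+\gamma_2/(2\beta^2)$. Choose a law of $\ttau$ with $\gamma_2=\beta^2/2$ and $\gamma$ arbitrarily small. By Theorem \ref{T:exp}, $\alpha_*>\beta$. For $\beta<\alpha<\alpha_*$ the system is overloaded, although $J\le1/4+\gamma/\beta$.

{\em The exponential left tail cannot be traded for an exponential right tail.} Let $\tau$ be exponential with mean 1, and let $\ttau=2$. Take renewal arrivals with spacing $\sigma=\alpha\sigma_0$, where $\sigma_0>0$ has mean 1 and infinite variance. For $1<\alpha<2$, work arrives for Server 2 at rate $2/\alpha>1$, so the system is overloaded. Define $V$ by \eqref{E:defV}, and $J$ by the first expression in \eqref{E:defJ}. By the formula for an exponential right tail \cite[XII.5]{Feller},
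\[
P(V>z)=(1-\varepsilon)e^{-\varepsilon z},\qquad\text{where }\E[e^{-\varepsilon\sigma}]=1-\varepsilon,\quad0<\varepsilon<1.
\]
Thus $\E(\ttau-V)^+\le2P(V\le2)\le6\varepsilon$. With $h(z)=e^{-z}-1+z$, we have
\[
\alpha-1=\frac{\E[h(\varepsilon\sigma)]}\varepsilon\ge\frac{\E[h(\varepsilon\sigma_0)]}\varepsilon.
\]
The right side is positive and increasing in $\varepsilon$, so $\varepsilon\to0$ as $\alpha\downarrow1$. Then $(\alpha-1)/\varepsilon\to\infty$ by Fatou's lemma, since $\E[\sigma_0^2]=\infty$. Hence $J\to0$, although the system stays overloaded.

\section{An example from queueing theory}\label{S:example}

Let both $\tau$ and $\ttau$ be exponential, as in \cite{Bauer}. Put $c=\beta/\gamma$, and let $\alpha>\beta$. Let $N$ be the number of edges in the chain at the end of the first busy period of Server 1, and let $U(s)=\E[s^N]$. By the memoryless property, the remaining dissociation times of these edges are, given $N$, independent and exponential with mean $\gamma$. Hence
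\[
\E[e^{-\theta Y}]=U(s),\qquad\text{where }s=B(\theta)=\frac1{1+\gamma\theta},\quad\beta\theta=c\,\frac{1-s}s.
\]
In this variable, \eqref{E:defR} and \eqref{E:square} become
\begin{align*}
sR&=(1+a+c)s-c-2asU(s),\\
(sR)^2&=\big((1+a+c)s-c\big)^2-4as^2\big(s-cq(1-s)\big).
\end{align*}
The last expression is a cubic in $s$ with negative leading coefficient. It equals $c^2$ at $0$ and $(1-a)^2$ at $1$. It is nonnegative on $(0,1)$ and vanishes at $B(\theta_0)\in(0,1)$, so it has a double root there. It can therefore be written as
\[
\big((c+d)s-c\big)^2\big(1-(1-\eta^2)s\big),\qquad d>0,\quad0<\eta<1.
\]
Comparing the coefficients of $s$, and the values at $s=1$, gives
\begin{equation}\label{E:deta}
d+\frac c2(1-\eta^2)=1+a,\qquad d\eta=1-a.
\end{equation}
Thus $d=(1-a)/\eta$, and $\eta$ is the unique positive root of
\[
c\eta^3+(2+2a-c)\eta=2(1-a).
\]
Since $R$ has the sign of $s-B(\theta_0)$,
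\begin{equation}\label{E:U}
U(s)=\frac{(1+a+c)s-c-\big((c+d)s-c\big)\sqrt{1-(1-\eta^2)s}}{2as}.
\end{equation}
From $b=\lambda\gamma U'(1)=aU'(1)/c$ we find
\begin{equation}\label{E:b}
b=\frac{1-\eta}2+\frac{d(1-\eta^2)}{4c\eta}.
\end{equation}

\begin{theorem}[Exponential service times]
If $\tau$ and $\ttau$ are exponential, then $\alpha_*$ is given by \eqref{E:curve}.
\end{theorem}

\begin{proof}
Here $\gamma_2=2\gamma^2$, so by Theorem \ref{T:exp}, $\alpha_*=\beta$ exactly when $c\ge4$. Let $c<4$. Then $\alpha_*>\beta$, and $b=1$ at $\alpha=\alpha_*$ by Lemma \ref{L:threshold}. By \eqref{E:b}, this means that $d=2c\eta/(1-\eta)$. Adding the two equations in \eqref{E:deta} gives
\[
2=d(1+\eta)+\frac c2(1-\eta^2)=\frac{c(1+\eta)^3}{2(1-\eta)}.
\]
With $x=(1-\eta)/(1+\eta)\in(0,1)$, this reads $c=x(1+x)^2$. Then $1-a=d\eta=(1-x)^2(1+x)$, so $a=x(1+x-x^2)$. The claim follows from $\alpha_*=c\gamma/a$.
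\end{proof}

For $\beta=\gamma$, the threshold $2\gamma$ in \eqref{E:bauer} drops to about $1.72\gamma$. For $\beta=4\gamma$ it drops from $5\gamma$ to $4\gamma$, and a faster Server 2 brings no further gain.

Finally, let $\alpha>\alpha_*$. By the memoryless property again, \eqref{E:KP} written in the variable $s$ is the limiting generating function of the number of edges found by a rescue. It equals
\[
\mathcal M(s)=\frac{1-b}{1-\dfrac\gamma\alpha\,s\,\dfrac{1-U(s)}{1-s}},
\]
with $U$ and $b$ given by \eqref{E:U} and \eqref{E:b}. This has the form of the last formula of \cite{Bauer}, with the tie probability $\zeta$ that appears there equal to $\gamma/(\alpha+\gamma)$. The associated random walk still has a geometric left tail, and the discipline enters only through $U$. As $c\downarrow0$ with $a$ fixed, $d\to1+a$ and $1-\eta^2\to4a/(1+a)^2$, so \eqref{E:U} tends to the M/M/1 busy period generating function used in \cite{Bauer}.

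\end{document}
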